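# Instance-Optimal Online Learning with Unknown Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that knowing the feedback delays in advance improves the minimax regret of online learning by at most a universal constant factor. This holds for every delay sequence, both in online convex optimization and in prediction with any number of experts. Our algorithm replaces each missing gradient by the prediction of a fresh copy of itself, and needs neither the horizon nor a bound on the delays. On some delay sequences its regret is $O(\sqrt T)$, while the best earlier guarantees for unknown delays are of order $T^{2/3}$. The method also gives the optimal delay term for adversarial bandits. For general partial orders of feedback, in contrast, we prove that not knowing the future order costs a polynomial factor.

## I. Introduction

Feedback often arrives late and out of order, as in advertising, clinical trials, and asynchronous training. In delayed Online Convex Optimization (OCO), a learner plays $x_t\in\mathcal X$ at round $t$ and suffers a convex loss $l_t(x_t)$. The subgradient is revealed only at the end of round $t+d_t$. Performance is measured by the **regret**

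$$\mathrm{Reg}_T:=\sum_{t=1}^T l_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^T l_t(u).$$

*The cost of delay.* For a fixed delay $d$, the optimal regret is of order $\sqrt{(d+1)T}$ [1]. For variable delays, there are bounds in terms of the largest number of pending rounds [2] and the total delay [3]. The total-delay bound can be improved by **skipping** rounds with long delays [4], [5]. Ignoring the number of actions, this gives

$$\min_{Q\subseteq[T]}\Big(|Q|+\sqrt{T+\textstyle\sum_{t\notin Q}d_t}\Big). \tag{1}$$

This bound is attainable without knowing the delays, even with bandit feedback [5], and it is tight for non-increasing delay sequences [6]. It is not tight for every sequence.

*Known delays.* Gatmiry and Schneider [7] study a learner that is given the entire feedback pattern before play. For every transitive pattern, which includes every delay sequence, they determine the two-expert minimax regret up to a constant. Non-transitive patterns behave differently [8]. The algorithm of [7] distributes each round among several learners according to a convex program that depends on the future pattern. It can therefore treat a round with a short delay differently from a round with a long one.

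*The unknown-delay problem.* Usually a learner discovers that feedback is late only after it has acted. Let $\mathrm{OPT}(d)$ be the minimax expected regret of a learner that is told $d=(d_1,\dots,d_T)$ in advance. Can a single algorithm, told nothing about $d$, guarantee regret $O(\mathrm{OPT}(d))$ for all $d$? To our knowledge, this was open even up to logarithmic factors.

*Contributions.* We answer this question affirmatively.

- For OCO, we give a deterministic algorithm with regret at most $15\,\mathrm{OPT}(d)$ on every delay sequence.
- For $K$ experts, we characterize $\mathrm{OPT}(d)$ and attain it without knowing $d$, both up to constants independent of $K$.
- For $K$-armed bandits, we obtain regret $O(\sqrt{KT\ln K})$ plus a constant times the full-information optimum.
- We show that the corresponding statement for unknown partial orders fails by a polynomial factor.

Section II presents the algorithm, and Section III collects the tools for its analysis. Section IV contains the theorems and proofs. Section V covers implementation and an example, and Section VI concludes.

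## II. The recursive imputation algorithm

Write $e_s=s+d_s$, where $d_s\ge0$, and let $I_s=\{s,\dots,e_s\}$. At the start of round $t$, the learner knows the sets of **received** and **pending** rounds,

$$S_t=\{s:e_s<t\},\qquad O_t=\{s<t:e_s\ge t\}.$$

A **window** is a set of consecutive rounds $(a,b]=\{a+1,\dots,b\}$. We write $a\wedge b=\min\{a,b\}$. In this section, $\mathcal X$ is a compact convex subset of the Euclidean unit ball, and subgradients have norm at most one.

### A. High-level idea: missing gradients as comparators

Think of $c_t$ as the negative gradient of round $t$. Without delays, dual averaging would play $\eta\sum_{s<t}c_s$. Suppose that we replace a pending $c_s$ by a guess $z_{s,t}$. While round $s$ is pending, this replacement costs

$$\eta\sum_{t=s+1}^{e_s}\langle c_t,\;c_s-z_{s,t}\rangle .$$

The sum is itself a regret, with the missing vector $c_s$ as its comparator. Hence the guesses need not be close to $c_s$. It is enough that they come from a low-regret learner started after round $s$. That learner also faces delays, so we let it be another copy of the same algorithm.

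Guessing missing gradients is the viewpoint of Flaspohler et al. [9], whose bounds depend on the accuracy of the guesses. Here we use only their regret.

### B. Algorithm description

We call the method RIDA, for Recursive Imputation Dual Averaging. Copy $a\ge0$ works on the rounds after $a$, and copy $0$ makes the actual decisions. Set $v_t=1$; other positive values will be used only for bandits. Define $R_a(a)=0$ and, for $t>a$,

$$R_a(t)^2=\sum_{s=a+1}^{t}\big(2v_s+4R_s(t\wedge e_s)\big), \tag{2}$$

$$z_{a,t}=\frac1{R_a(t)}\Big(\sum_{s\in S_t,\ s>a}c_s+\sum_{s\in O_t,\ s>a}z_{s,t}\Big). \tag{3}$$

Both definitions refer only to copies with a larger index. Both can be evaluated at the start of round $t$, when $t\wedge e_s$ is known for every $s\le t$.

> **Algorithm 1: RIDA.** For $t=1,2,\dots$:
> 1. Compute $R_a(t)$ and $z_{a,t}$ for $a\in O_t\cup\{0\}$, in decreasing order of $a$.
> 2. Play the Euclidean projection $x_t$ of $z_{0,t}$ onto $\mathcal X$.
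> 3. Store the unit vector $n_t$ in the direction $z_{0,t}-x_t$, with $n_t=0$ if the two points coincide.
> 4. For each subgradient $g_s$ that arrives, set $c_s=-g_s-\max\{0,\langle -g_s,n_s\rangle\}\,n_s$.

### C. Summary of main results

*1) One quantity describes the cost of a delay sequence.* Let

$$U=\max_\nu\sum_{s=1}^T\sqrt{\nu(I_s)},$$

where $\nu$ ranges over probability distributions on $[T]$. RIDA has regret at most $4.5\,U$. On the unit ball, every learner has regret $\Omega(U)$, even if it knows the delays (Theorem 1).

*2) More experts allow more windows.* With $K$ experts, the optimal regret is obtained by adding up this quantity over the worst $\lfloor\log_2K\rfloor$ disjoint windows (Theorem 2). The same sum is the delay term for bandits (Theorem 3).

*3) The result is specific to delays.* With delays, the sets $S_t$ are nested. If they are only required to be transitive, no learner matches the known-pattern regret within polylogarithmic factors (Theorem 4).

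## III. Preliminaries for the analysis

### A. Experts and bandits

With $K\ge2$ experts, the learner plays a distribution $p_t$ on $[K]$, suffers $\langle p_t,\ell_t\rangle$, and later receives $\ell_t\in[0,1]^K$. With bandit feedback, it draws $A_t\sim p_t$ and later receives only $\ell_{t,A_t}$. Regret is measured against the best fixed $k\in[K]$. Throughout, $m=\lfloor\log_2K\rfloor$.

Our full-information guarantees hold for every sequence, so losses and delays may be chosen adaptively. For bandits, both are fixed before play.

### B. The complexity of a delay sequence

**Definition 1 (Delay complexity).** For a window $J$, let

$$U(J)=\max_{\nu}\sum_{s\in J}\sqrt{\nu(I_s)},$$

where $\nu$ ranges over distributions supported on $J$. Thus $U=U([T])$. Let $U_m$ be the maximum of $\sum_iU(J_i)$ over families of at most $m$ disjoint windows in $[T]$.

The value $U((a,t])$ is known at the start of round $t$.

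**Lemma 1 (Basic properties).**

(a) $U(J)\ge\sqrt{|J|}$, and $U(J)$ is monotone under inclusion.

(b) For each $t\in J$, at most $U(J)$ rounds $s\in J$ satisfy $t\in I_s$.

(c) A single round has complexity one, and appending a round increases $U(J)$ by at most one.

(d) $U_m\le\sqrt m\,U$.

*Proof.* Monotonicity is immediate. For the rest of (a), take $\nu$ uniform. For (b), take the point mass at $t$. For (c), move the mass of the appended round to the preceding round; this does not decrease $\nu(I_s)$ for any earlier $s$. For (d), average the maximizing distributions of the windows. ∎

The next lower bound uses the Gaussian construction of [7], specialized to delays and repeated over windows.

**Lemma 2 (Known delays).** For OCO on a set of diameter $D$ with subgradients of norm at most $L$, we have $\mathrm{OPT}(d)\ge LDU/\pi$. For $K$ experts or $K$ arms, $\mathrm{OPT}(d)\ge U_m/\pi$.

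*Proof.* Let $\nu$ attain $U(J)$. Draw independent $\xi_j\sim\mathcal N(0,\nu(j))$ for $j\in J$, and set $\sigma_t=\operatorname{sign}\big(\sum_{j\in I_t\cap J}\xi_j\big)$ for $t\in J$.

The signs received before round $t$ depend only on the $\xi_j$ with $j<t$. Thus $\sigma_t$ is symmetric and independent of them. The sum defining $\sigma_t$ has correlation $\sqrt{\nu(I_t)}$ with $\xi=\sum_j\xi_j$. The Gaussian sign-correlation formula gives

$$\mathbb E\Big|\sum_{t\in J}\sigma_t\Big|\ge\sum_{t\in J}\mathbb E[\sigma_t\operatorname{sign}\xi]=\frac2\pi\sum_{t\in J}\arcsin\sqrt{\nu(I_t)}\ge\frac2\pi U(J).$$

For OCO, take $J=[T]$ and $l_t(x)=-L\sigma_t\langle h,x-x_0\rangle$, where $x_0$ and $h$ are the midpoint and unit direction of a diameter. The learner's expected loss is zero. One endpoint of the diameter has loss $-\frac{LD}2|\sum_t\sigma_t|$.

For experts, use independent constructions on windows $J_i$ attaining $U_m$. Label the experts by all vectors $\epsilon\in\{\pm1\}^m$, repeating labels if necessary. Give expert $\epsilon$ loss $(1-\epsilon_i\sigma_t)/2$ on $J_i$, and zero outside the windows. The expected regret is $\frac12\sum_i\mathbb E|\sum_{t\in J_i}\sigma_t|\ge U_m/\pi$. A bandit learner has less information, so the same bound applies. ∎

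### C. Dual averaging and constraints

We need two standard facts. The second is the constraint reduction of [10], [11].

**Lemma 3 (Dual averaging).** Let $\eta_t>0$ be non-increasing, and let $C_t=\sum_{s=a+1}^tc_s$. For $\|u\|\le1$,

$$\sum_{t=a+1}^b\langle c_t,u-\eta_tC_{t-1}\rangle\le\frac1{2\eta_b}+\sum_{t=a+1}^b\frac{\eta_t}2\|c_t\|^2 .$$

*Proof.* We have $2\langle c_t,C_{t-1}\rangle=\|C_t\|^2-\|C_{t-1}\|^2-\|c_t\|^2$. Summation by parts gives $\sum_t\eta_t(\|C_t\|^2-\|C_{t-1}\|^2)\ge\eta_b\|C_b\|^2$. Finally, $\langle C_b,u\rangle-\frac{\eta_b}2\|C_b\|^2\le\frac1{2\eta_b}$. ∎

**Lemma 4 (Constraints).** In Algorithm 1, $\|c_t\|\le\|g_t\|$, and $\langle g_t,x_t-u\rangle\le\langle c_t,u-z_{0,t}\rangle$ for all $u\in\mathcal X$.

*Proof.* The vector $c_t$ is obtained from $-g_t$ by removing its component along $n_t$ when that component is positive. Hence $\|c_t\|\le\|g_t\|$ and $\langle c_t,n_t\rangle\le0$. Projection gives $\langle n_t,u-x_t\rangle\le0$. Therefore

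$$\langle -g_t,u-x_t\rangle\le\langle c_t,u-x_t\rangle\le\langle c_t,u-z_{0,t}\rangle .\qquad ∎$$

## IV. Analysis

### A. Regret of recursive imputation

We first show that $R_a$ bounds the regret of copy $a$, and then compare $R_a$ with the delay complexity. Subtracting consecutive instances of (2) gives

$$R_a(t)^2-R_a(t-1)^2=2v_t+4\sum_{s\in O_t,\ s>a}\big(R_s(t)-R_s(t-1)\big). \tag{4}$$

In particular, backward induction on $a$ shows that each $R_a(\cdot)$ is increasing.

**Lemma 5 (Regret of each copy).** Suppose that $\|c_t\|\le1$ and $v_t=1$ for all $t$. For all $0\le a\le b\le T$ and $\|u\|\le1$,

$$\sum_{t=a+1}^b\langle c_t,u-z_{a,t}\rangle\le R_a(b).$$

*Proof.* We use backward induction on $a$. The claim is trivial when $b=a$, which includes the case $a=T$. Let $b>a$, and put $\eta_t=1/R_a(t)$ and $C_t=\sum_{s=a+1}^tc_s$. By (3), the left-hand side equals

$$\sum_{t=a+1}^b\langle c_t,u-\eta_tC_{t-1}\rangle+\sum_{s=a+1}^b\ \sum_{t=s+1}^{b\wedge e_s}\eta_t\langle c_t,c_s-z_{s,t}\rangle. \tag{5}$$

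Fix $s>a$, and apply the induction hypothesis to copy $s$ with comparator $c_s$. It says that every partial sum, starting at $t=s+1$, of

$$\langle c_t,c_s-z_{s,t}\rangle-\big(R_s(t)-R_s(t-1)\big)$$

is non-positive. Since $\eta_t$ is positive and non-increasing, summation by parts gives

$$\sum_{t=s+1}^{b\wedge e_s}\eta_t\langle c_t,c_s-z_{s,t}\rangle\le\sum_{t=s+1}^{b\wedge e_s}\eta_t\big(R_s(t)-R_s(t-1)\big).$$

Combining this with Lemma 3 and (4), we bound (5) by

$$\frac{R_a(b)}2+\sum_{t=a+1}^b\frac{R_a(t)^2-R_a(t-1)^2}{4R_a(t)}\le\frac{R_a(b)}2+\sum_{t=a+1}^b\frac{R_a(t)-R_a(t-1)}2=R_a(b).\qquad ∎$$

The recursion can be as deep as the number of pending rounds. The next lemma shows that its depth causes no loss.

**Lemma 6 (Solving the recursion).** For $J=(a,b]$ and any positive $v_t$,

$$R_a(b)\le2U(J)+\sqrt{4U(J)^2+2\textstyle\sum_{t\in J}v_t}.$$

In particular, $R_a(b)\le4.5\,U(J)$ when $v_t=1$.

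*Proof.* Write $R=R_a(b)$, and define a distribution on $J$ by

$$\nu(t)=\frac{R_a(t)^2-R_a(t-1)^2}{R^2}.$$

For $a<s\le t$, split the sum (2) after the index $s$. The later terms add up to $R_s(t)^2$. By monotonicity, the earlier terms add up to at least $R_a(s)^2$. Thus $R_s(t)^2\le R_a(t)^2-R_a(s)^2$, and taking $t=b\wedge e_s$ yields

$$R_s(b\wedge e_s)\le R\sqrt{\nu(I_s)}.$$

Substituting into (2), we obtain

$$R^2\le2\sum_{t\in J}v_t+4R\sum_{s\in J}\sqrt{\nu(I_s)}\le2\sum_{t\in J}v_t+4R\,U(J).$$

Solving for $R$ proves the first claim. The second follows from $|J|\le U(J)^2$ and $2+\sqrt6<4.5$. ∎

**Theorem 1 (Online convex optimization).** Let $\mathcal X$ be compact and convex with diameter $D$, and let subgradients have norm at most $L$. For every horizon and every delay sequence, RIDA applied to the rescaled problem satisfies

$$\mathrm{Reg}_T\le4.5\,LDU\le15\,\mathrm{OPT}(d).$$

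*Proof.* Translate $\mathcal X$ so that it contains the origin, and rescale so that $D=L=1$. Convexity and Lemmas 4–6 give the first inequality. Lemma 2 gives the second, since $4.5\pi<15$. ∎

### B. Prediction with expert advice

Let $r_{t,k}=\langle p_t,\ell_t\rangle-\ell_{t,k}\in[-1,1]$. Following the coin-betting reduction of [12], we let each expert bet on $r_{t,k}$ and play in proportion to the bets. As in [13], stakes are computed from a guaranteed lower bound on the wealth rather than from the wealth itself, which here is not yet observed.

*Epochs and windows.* Time is divided into epochs with budgets $B=1,2,4,\dots$. An epoch consists of $m$ consecutive windows. A window $J$ closes after the first round at which $U(J)\ge B$. By Lemma 1, this window and all its subwindows have complexity at most $2B$.

*Phases and stakes.* Expert $k$ begins each epoch with stake $W_k=1$ and divides each window into its own phases. In each phase it starts a fresh RIDA on $[0,1]$ with losses $y\mapsto-r_{t,k}y$, which ignores rounds before that phase. Let $y_{t,k}$ be its output, and let $W_{t,k}$ be the stake at round $t$. We play

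$$p_{t,k}\propto W_{t,k}\,y_{t,k},$$

choosing $p_t$ arbitrarily if all these numbers vanish.

After each round, let $Y$ be the sum of the received $r_{s,k}$ from the current phase. If $Y\ge29B$, the phase ends in *success* and the stake doubles. Otherwise, if the window closes, the phase ends in *failure* and the stake halves.

**Theorem 2 (Experts).** For every $K\ge2$, every horizon and every delay sequence, this algorithm satisfies

$$\mathrm{Reg}_T\le512\,U_m\le512\pi\,\mathrm{OPT}(d).$$

In particular, $\mathrm{OPT}(d)=\Theta(U_m)$ with universal constants.

*Proof.* Fix an epoch. For the analysis, treat round $T$ as closing the current window. Consider one phase of expert $k$. Let $Z=\sum_tr_{t,k}$ and $\Gamma=\sum_ty_{t,k}r_{t,k}$, with both sums over all rounds of the phase, whether received or not.

Lemmas 4–6 with comparators $0$ and $1$, together with Lemma 1(b), give

$$\Gamma\ge\max\{0,Z\}-9B,\qquad |Z-Y|\le2B.$$

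A success therefore has $\Gamma\ge18B$, and a failure has $\Gamma\ge-9B$. In both cases, the old stake $W$ and the new stake $W'$ satisfy

$$18B\,(W'-W)\le W\Gamma.$$

Sum this over all phases and experts. The right-hand sides add up to zero, because our choice of $p_t$ ensures $\sum_kW_{t,k}y_{t,k}r_{t,k}=0$ in every round. Hence the final stakes add up to at most $K$.

Each expert has at most $m$ failures. It therefore has at most $m+\log_2K\le3m$ successes. Before the last round of any phase, the received sum is below $29B$ and at most $2B$ rounds of the phase are pending. Thus $Z\le31B+1\le32B$. The regret in the epoch against any expert is at most $4m\cdot32B=128mB$.

Let $B^*$ be the last budget. Summing over epochs gives $\mathrm{Reg}_T\le256mB^*$. If $B^*\ge2$, the preceding epoch has $m$ complete windows, so $U_m\ge mB^*/2$. If $B^*=1$, every window is a single round, so $T\le m$ and $\mathrm{Reg}_T\le T\le U_m$. Lemma 2 completes the proof. ∎

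### C. Bandit feedback

Draw $A_t$ using an independent random seed. Let $\mathcal F_t$ be generated by the seeds of the rounds in $S_t$. The delays are fixed and the sets $S_t$ are nested, so this is a filtration. Our distribution $p_t$ will be $\mathcal F_t$-measurable. Given $\mathcal F_t$, the actions $A_s$ with $s\in O_t\cup\{t\}$ are then independent, with laws $p_s$.

**Lemma 7 (Noisy gradients).** Let each $c_t$ be a bounded scalar determined by $\mathcal F_t$ and $A_t$. Suppose that $\bar c_t=\mathbb E[c_t\mid\mathcal F_t]\in[-1,1]$ and $\mathbb E[c_t^2\mid\mathcal F_t]\le v_t$, where $v_t\ge1$ is bounded and $\mathcal F_t$-measurable. If $a\le b\le T$ and $\{t\le b\}\in\mathcal F_t$ for every $t$, then

$$\mathbb E\Big[\max_{|u|\le1}\sum_{t=a+1}^bc_t(u-z_{a,t})\ \Big|\ \mathcal F_{a+1}\Big]\le\mathbb E[R_a(b)\mid\mathcal F_{a+1}].$$

*Proof.* Define recursively

$$N_{a,t}=\frac1{R_a(t)}\Big(\frac{c_t^2-v_t}2+\sum_{s\in O_t,\ s>a}\big[c_t(c_s-\bar c_s)+N_{s,t}\big]\Big).$$

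We claim that $\sum_{t=a+1}^b[c_t(u-z_{a,t})-N_{a,t}]\le R_a(b)$ on every sample path, for all $b$ and $|u|\le1$. In (5), write

$$c_t(c_s-z_{s,t})=\big[c_t(\bar c_s-z_{s,t})-N_{s,t}\big]+\big[c_t(c_s-\bar c_s)+N_{s,t}\big].$$

The first bracket is bounded by induction and summation by parts as in Lemma 5, now with comparator $\bar c_s$. The second bracket and the excess $(c_t^2-v_t)/2$ from Lemma 3 make up $N_{a,t}$. This proves the claim.

Conditional independence gives $\mathbb E[c_t(c_s-\bar c_s)\mid\mathcal F_t]=0$ for $s\in O_t$. Backward induction on $a$ then gives $\mathbb E[N_{a,t}\mid\mathcal F_t]\le0$. Since $\{t\le b\}\in\mathcal F_t$, taking expectations proves the lemma. ∎

We keep the epochs of Section IV-B, but a window now closes as soon as $U(J)\ge B$ or $|J|\ge B^2/K$. Using the implicit-exploration estimator of [14], define

$$\hat\ell_{t,k}=\frac{\ell_{t,k}\mathbf 1\{A_t=k\}}{p_{t,k}+1/B},\qquad r_{t,k}=\langle p_t,\hat\ell_t\rangle-\hat\ell_{t,k},\qquad v_{t,k}=1+\frac1{p_{t,k}+1/B}.$$

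Stakes again start each epoch at one. In each phase, arm $k$ runs a fresh RIDA on $[-1,1]$ with losses $y\mapsto-r_{t,k}y$ and parameters $v_{t,k}$. We play

$$p_{t,k}\propto W_{t,k}\,(1+y_{t,k}/2).$$

A phase ends when its received sum satisfies $|Y|\ge24B$, when its sum of $v_{t,k}$ reaches $B^2$, or when the window closes. The stake is then multiplied by $e^{\eta(Y+2B)}$, where $\eta=1/(900B)$.

**Theorem 3 (Bandits).** For all fixed losses and delays, this algorithm satisfies

$$\mathbb E[\mathrm{Reg}_T]=O\big(\sqrt{KT\ln K}+U_m\big).$$

*Proof.* We first show that an epoch has expected regret $O(mB)$. If $B^2<K$, it has at most $m$ rounds and the claim is trivial. So assume $B^2\ge K$. Every window then satisfies $U(J)\le2B$ and $|J|\le2B^2/K$.

*One phase.* Fix an arm, drop its index, and condition on the start of a phase. We have $r_t\le1$ and $\mathbb E[r_t^2\mid\mathcal F_t]\le v_t$. The positive and negative parts of $r_t$ each have conditional mean at most one. Depending on the $\mathcal F_t$-measurable $n_t$, the value $c_t$ is $r_t$, $\min\{r_t,0\}$ or $\max\{r_t,0\}$. Hence Lemma 7 applies.

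The phase has $\sum_tv_t\le B^2+B+1\le3B^2$. With $Z=\sum_tr_t$, Lemmas 4, 6 and 7 give $\mathbb E\sum_ty_tr_t\ge\mathbb E|Z|-11B$. At most $2B$ rounds of the phase are pending when it ends. Given the feedback received by then, the mean of $Z$ is thus within $2B$ of $Y$. Consequently, $\Gamma=\sum_t(1+y_t/2)r_t$ satisfies

$$\mathbb E\Gamma\ge\mathbb EY+\tfrac12\mathbb E|Y|-9B. \tag{6}$$

At most $2B$ terms of the phase arrive in any one round. The resulting jump of $Y$ is at most $2B$, and its conditional mean lies in $[-2B,2B]$. The centered jumps have expected sum of squares at most $\mathbb E\sum_tv_t\le3B^2$. Since $|Y|<24B$ before the last jump, the final value satisfies

$$Y\le26B,\qquad \sqrt{\mathbb E(Y+2B)^2}\le(24+2+\sqrt3+2)B\le30B.$$

Using $e^x\le1+x+x^2$ for $x\le1$, and then (6), we obtain

$$\mathbb E[W'-W]\le\eta W(\mathbb EY+3B)\le\eta W\,\mathbb E\Gamma+\frac W{75}\,\mathbb P(|Y|<24B). \tag{7}$$

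*One window.* Let the window start after round $a$. Write $\Phi_t=\sum_kW_{t,k}$. Let $\Psi_b$ be the total stake that would result from closing the window after round $b$, with $\Psi_a$ the initial total. Put $\mu=\max_b\mathbb E\Psi_b$, which is finite. An unfinished phase has $|Y|<24B$, so closing it multiplies its stake by more than $1/2$. Thus $\Phi_t\le2\Psi_{t-1}$ and $\mathbb E\Phi_t\le2\mu$.

Sum (7) over all arms and phases of the window closed after round $b$. The terms $W\Gamma$ cancel, because $\sum_kp_{t,k}r_{t,k}=0$. A phase with $|Y|<24B$ either ends at round $b$ or has $\sum_tv_{t,k}\ge B^2$. The stakes of the first kind add up to at most $\Phi_b$. Since $v_{t,k}\le2/p_{t,k}\le6\Phi_t/W_{t,k}$, those of the second kind add up to at most

$$\frac1{B^2}\sum_{t,k}W_{t,k}v_{t,k}\le\frac{6K}{B^2}\sum_t\Phi_t .$$

The expectations of these two bounds are at most $2\mu$ and $24\mu$. Therefore $\mu\le\mathbb E\Psi_a+\frac{26}{75}\mu$, and so $\mu\le2\,\mathbb E\Psi_a$.

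*One epoch.* After at most $m$ windows, the expected total stake is at most $K2^m\le K^2$. Each phase has $\mathbb EZ\le\mathbb E[Y+2B]$. By Jensen's inequality, the final stake $W_k$ satisfies

$$\eta\,\mathbb E\sum_tr_{t,k}\le\mathbb E\ln W_k\le2\ln K.$$

The estimator satisfies $\mathbb E\hat\ell_{t,k}\le\ell_{t,k}$ and $\mathbb E[\ell_{t,A_t}-\langle p_t,\hat\ell_t\rangle]\le K/B$. The epoch has at most $2mB^2/K$ rounds. Its expected regret is therefore at most $1800B\ln K+2mB=O(mB)$.

*All epochs.* The total is $O(mB^*)$, where $B^*$ is the last budget. If $B^*=1$, then $T\le U_m$ as before. Otherwise, at least half of the windows in the preceding epoch met the same closing condition. This gives either $mB^*\le4U_m$ or $mB^*\le\sqrt{8mKT}$. ∎

**Remark 1.** A bandit learner that knows the delays has regret at least $U_m/\pi$ by Lemma 2, and $\Omega(\min\{T,\sqrt{KT}\})$ by [15]. Our algorithm is therefore within $O(\sqrt{\ln K})$ of $\mathrm{OPT}(d)$ on every delay sequence, and its delay term is optimal. Its delay-free term is larger than that of [5] by a factor $\sqrt{\ln K}$.

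### D. Unknown partial orders

Now let $S_t\subseteq[t-1]$ be any transitive pattern, meaning that $s\in S_t$ implies $S_s\subseteq S_t$. The decision at round $t$ may depend on $S_1,\dots,S_t$ and on the losses of the rounds in $S_t$. The **width** $w$ is the size of the largest set of rounds none of which sees another.

We use two experts with losses $(1\mp\sigma_t)/2$. Writing $y_t=p_{t,1}-p_{t,2}$, the regret is

$$\tfrac12\Big(\Big|\sum_t\sigma_t\Big|-\sum_ty_t\sigma_t\Big).$$

If the order is known, Dilworth's theorem partitions it into $w$ chains. Running one learner on each chain gives regret $O(\sqrt{wT})$.

**Theorem 4 (Polynomial price of an unknown order).** For every $w=2^j$ with $j\ge1$, there is a horizon $T\le w^{41}$ with the following property. Every two-expert learner, even one that knows $w$ and $T$, has expected regret at least

$$\tfrac18\,w^{0.003}\sqrt{wT}$$

on some loss sequence and some order of width at most $w$.

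*Proof.* A *block* is a random finite transitive pattern with signs $\sigma_t\in\{\pm1\}$. Call it *fair* if two conditions hold:

- Its law is invariant under negating all signs.
- Given that round $t$ occurs, and given $S_1,\dots,S_t$ and $(\sigma_s)_{s\in S_t}$, the sign $\sigma_t$ is uniform.

On a fair block, every learner has expected gain zero in each round. We build a fair block of width two whose variance exceeds twice its length, and then amplify the excess.

*Step 1: a block of width two.* Present two unrelated chains $\mathsf A,\mathsf B$ of length 15. Next present a chain $\mathsf C$ of length 3 that sees both. Finally, present a chain $\mathsf D$ of length 3 that sees exactly one of $\mathsf A,\mathsf B$, selected by an independent fair coin, and does not see $\mathsf C$. The order has width two and 36 rounds. This pattern is familiar from online chain partitioning [16].

Give the selected chain and $\mathsf D$ independent uniform signs, with sums $X$ and $Z$. Let $f$ be the probability mass function of $X$. Perform a Metropolis step: propose $X'=X+2\operatorname{sign}Z$ and accept with probability $\min\{1,f(X')/f(X)\}$.

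- On acceptance, set $Y=X'$ and give $\mathsf C$ the same signs as $\mathsf D$.
- On rejection, set $Y=X$ and give $\mathsf C$ fresh uniform signs.

Give the unselected chain a uniformly random sign sequence with sum $Y$.

Since $\mathbb P(X=x,Y=x\pm2)=\frac12\min\{f(x),f(x\pm2)\}$, the pair $(X,Y)$ is exchangeable. Thus each of $\mathsf A,\mathsf B$ separately carries independent uniform signs. The signs of $\mathsf D$ are independent of the selection and of the selected chain.

For $\mathsf C$, condition on the signs of both $\mathsf A$ and $\mathsf B$. If their sums agree, the proposal was rejected and $\mathsf C$ is fresh. If they differ, exchangeability makes the two selections equally likely. Then $\operatorname{sign}Z$ is uniform, and so is the whole sign vector of $\mathsf C$. The construction is also symmetric under negation, so the block is fair.

Because $f$ is unimodal, the acceptance probability given the signs of $\mathsf D$ is

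$$q=\sum_x\min\{f(x),f(x+2)\}=1-\max_xf(x)=1-\tbinom{15}{7}2^{-15}>0.8 .$$

Let $Z'$ be the sum on $\mathsf C$. We have $\mathbb E[XZ]=\mathbb E[(X+Y)Z']=0$ and $\mathbb E|Z|=3/2$. It follows that

$$\mathbb E(X+Y)^2=60-4q,\qquad \mathbb E(Z+Z')^2=6+6q,\qquad \mathbb E[(X+Y)Z]=3q .$$

The sum of all signs thus has variance $66+8q>72.4$.

*Step 2: fixing the absolute sum.* Let $M=10^6$. Stack independent copies of this block, each seeing all earlier copies, until the absolute sum exceeds $M-36$. Then append single uniform signs, each seeing everything before it, until the absolute sum equals $M$.

The result is fair and has width two. By Wald's second-moment identity, the expected number of copies is at most $M^2/72.4$. The expected number of single signs is at most $M^2-(M-36)^2\le72M$. The expected length is therefore at most

$$\frac{36M^2}{72.4}+72M\le\frac{M^2}{2.01}.$$

*Step 3: substitution.* Take an outer and an inner fair block, each with a constant positive absolute sum. Let $H_1,H_2,\dots$ be independent copies of the inner block conditioned on a positive sum, independent of the outer block. Replace outer round $t$ by $\sigma_tH_t$, and let it see the copies indexed by $S_t$.

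Condition on the outer pattern up to $t$, on $(\sigma_s)_{s\in S_t}$, and on $H_1,\dots,H_{t-1}$. This includes everything available to the learner when copy $t$ starts. The sign $\sigma_t$ is still uniform, so $\sigma_tH_t$ has the unconditioned law of the inner block. Hence the new block is fair. Its absolute sum and expected length are the products of those of the two blocks, and its width is at most the product of their widths.

Substituting the block of Step 2 into itself to depth $j$ gives a fair block of width at most $w=2^j$. It has absolute sum $M^j$ and expected length at most $N=(M^2/2.01)^j$.

Set $T=\lceil2N\rceil\le4N\le w^{41}$. Truncate the block at round $T$, or pad it with rounds that see everything and have $\sigma_t=0$. By Markov's inequality, the block is completed with probability at least $1/2$. The expected regret is therefore at least

$$\frac{M^j}4\ge\frac18\,(1.005)^{j/2}\sqrt{wT}\ge\frac18\,w^{0.003}\sqrt{wT}.$$

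Some realization of the order and the losses attains this bound. ∎

## V. Operational details

RIDA needs no recursive calls. Unrolling (3) gives

$$z_{0,t}=\frac1{R_0(t)}\sum_{s\in S_t}c_s\prod_{a\in O_t,\ a<s}\Big(1+\frac1{R_a(t)}\Big).$$

A gradient thus receives extra weight for each older round that it has overtaken, for as long as that round remains pending. When feedback arrives in order, all the products are empty and RIDA reduces to dual averaging.

To implement it, keep the pending rounds in a sorted list. For each gap in the list, store the sum of the received $c_s$ in that gap. One backward pass evaluates (4) and (3) using running sums. When feedback arrives, merge the two adjacent gaps. A round takes $O(|O_t|+1)$ vector operations and one projection.

As an example, consider a service that answers most requests immediately but sends a few for slow review. Let $T=n^3$. Give every $n$-th round delay $n^2-1$, and all other rounds delay zero. Each round belongs to at most $n$ of the $n^2$ long intervals $I_s$. Applying Cauchy–Schwarz separately to the two types of rounds gives

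$$U\le\sqrt T+\sqrt{n^2\cdot n}=2\sqrt T.$$

RIDA therefore has regret at most $9LD\sqrt T$, and our bandit algorithm has expected regret $O(\sqrt{KT\ln K})$.

In (1), one must either skip half of the slow rounds or retain total delay $\Omega(n^4)$. That bound is thus $\Omega(T^{2/3})$. The bounds based on total delay and on the largest number of pending rounds are also of order $T^{2/3}$.

## VI. Conclusion

A learner that discovers its delays during play can match, up to a universal constant, the minimax regret of a learner that knows them in advance. We proved this for every delay sequence, in OCO and with any number of experts, by treating each missing gradient as the comparator of a new learner. For bandits, the same method gives the optimal delay term.

Two quantitative questions remain. The first is whether the factor $\sqrt{\ln K}$ can be removed from the delay-free term of Theorem 3. The second concerns unknown orders of width $w$. Felsner [16] partitions such orders online into at most $\binom{w+1}2$ chains, which gives regret $O(w\sqrt T)$. Together with Theorem 4, this places the best exponent $\gamma$ in a bound $O(w^\gamma\sqrt T)$ between $0.503$ and $1$.
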